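# Tracking Non-stationary Sequences in Sublinear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian algorithms for tracking the best of $n$ experts store a weight for every expert. We study their log-loss game when the learner may keep only $S$ bits between rounds, where $\mathrm{polylog}(nT)\le S\le n$. The horizon $T$ is known, the data are arbitrary but fixed in advance, and regret is averaged over the learner's coins.

We give one algorithm whose regret against any sequence of experts is $O(\log(ST))$ per switch, plus $\tilde O(n/S)$ per miss of an optimal cache holding $S/\mathrm{polylog}(nT)$ experts. Its regret against the best fixed expert is therefore $\tilde O(n/S)$, with no polynomial dependence on $T$.

Lower bounds show that, for $k$ switches among $m$ distinct experts, the minimax regret is $\tilde\Theta(\min\{T,\,k+mn/S\})$ when $m\le S/\mathrm{polylog}(nT)$, and $\tilde\Theta(\min\{T,\,(k+1)n/S\})$ when $m\ge50S$. The known $\tilde O(\sqrt{nT/S})$ bound for bounded losses follows as a corollary.

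## Outline

- The tracking problem with a memory constraint
- A hierarchical algorithm that learns which experts to remember
- Upper and lower regret bounds
- Consequences for other losses
- Proofs, and comparison with earlier bounds

## 1. Online Learning Framework

There are $n\ge2$ experts and $T\ge2$ rounds. In round $t$ the learner chooses a distribution $p_t$ over experts. It then sees losses $L(i,t)\in[0,\infty]$, at least one of them finite, and pays

$$L(p_t,t)=-\log\sum_{i=1}^n p_t(i)e^{-L(i,t)}.$$

When $e^{-L(i,t)}$ is the probability that expert $i$ gave to the observed label, this is the log-loss of the mixture.

**Memory.** A learner *uses $S$ bits* if the state it carries from one round to the next has $S$ bits. It can read the current round's losses but cannot revisit earlier ones. It may randomize, and the loss sequence does not depend on its coins.

**Comparison class.** A *path* $\vec s=(i_1,\dots,i_T)$ has loss $L_T(\vec s)=\sum_tL(i_t,t)$. We measure its non-stationarity in two ways.

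- $k(\vec s)$ is the number of switches.
- $F_r(\vec s)$ is the least number of loads needed by a cache of $r$ experts that starts empty and must contain $i_t$ in round $t$.

Always $F_r(\vec s)\le k(\vec s)+1$. If the path uses $m\le r$ distinct experts, then $F_r(\vec s)=m$.

We write $\lambda=\log(nT)$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\lambda$.

## 2. Related Work

**Tracking.** `Fixed-share`$(\alpha)$ [Herbster and Warmuth, 1998] is the Bayesian learner whose prior on paths switches with probability $\alpha$ at each step. `Learn-`$\alpha$ [Monteleoni and Jaakkola, 2003] mixes $O(\sqrt T)$ copies of it. It comes within $\frac12\log T+O(1)$ of the loss $L_T(\alpha^*)$ at the best rate in hindsight. See also [de Rooij and van Erven, 2009] and [Koolen and de Rooij, 2013].

Paths that reuse a few experts were studied by [Bousquet and Warmuth, 2002], and in convex optimization by [Assos et al., 2026]. The expert algorithms in this line store at least $n$ weights.

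**Bounded memory.** The known results concern losses in $[0,1]$.

- [Srinivas et al., 2022] gave a lower bound of order $\sqrt{nT/S}$, capped at $T$.
- [Peng and Zhang, 2023] obtained sublinear regret in sublinear memory.
- [Peng and Rubinstein, 2023] attained $\tilde O(\sqrt{nT/S})$. They also showed that an adversary who reacts to the learner's choices forces roughly $\sqrt n$ memory for $o(T)$ regret.
- [Braverman et al., 2026] gave square-root regret bounds on sliding windows with small memory.

**Limited advice.** [Saad and Blanchard, 2023] obtain constant regret for bounded exp-concave losses while observing few experts per round. They keep statistics for all the experts.

**Borrowed ideas.** Three ideas come from the work of Peng, Zhang and Rubinstein: sampling experts into a pool, giving older samples priority, and improving a learner in stages. We also use dyadic lifetimes as in [Hazan and Seshadhri, 2009], the register of [Page, 1954], and paging phases in the style of [Sleator and Tarjan, 1985]. The lower bound builds on the planted-coordinate argument of [Shamir, 2014] and [Srinivas et al., 2022].

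## 3. Motivation

`Learn-`$\alpha$ asks how few switching rates a learner must maintain to keep its regret logarithmic. We ask the same question about the experts themselves.

Under log-loss, the regret of the Bayesian learner against a fixed expert does not grow with $T$. The existing small-memory bounds grow as $\sqrt T$. They also do not say whether an expert that has been found once must be searched for again each time it returns.

We show that the fast rate survives. Finding an expert costs about $n/S$, and the learner pays this only as often as a slightly smaller cache with knowledge of the future would miss.

## 4. Algorithm `Learn-pool`

The algorithm is a stack of $K$ layers above layer $0$, which is the uniform distribution on experts. Each layer treats the one below as its *base* and uses its own independent coins. The top layer makes the prediction, and its total loss is $L_T^{top}$. Set

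$$h=\lfloor\log_2T\rfloor+1,\qquad M=h^2+2,\qquad \varepsilon=\frac1{4MKT},\qquad \kappa=2\log\frac1\varepsilon .$$

We describe one layer.

**Wins.** Let $x_t(i)$ be the base's loss in round $t$ minus $L(i,t)$, rounded down to a multiple of $1/T$. The value $-\infty$ is allowed. A *win* of expert $i$ is an interval of rounds on which $\sum_t x_t(i)\ge2\kappa$.

Wins can be counted with one register $z$, initially $0$. Update $z\leftarrow\max\{0,z+x_t(i)\}$. Whenever $z\ge2\kappa$, count a win and reset $z$ to $0$. This always selects the win that ends first, so it counts the maximum number of disjoint wins since the register was started.

**Tokens.** A token carries one expert and climbs through levels $0,1,2,\dots$. The rounds it spends at one level form a *stage*. Its register and count restart with each stage.

Before round $t$:

1. Create a level-0 token carrying a uniformly random expert $e_t$.
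2. Delete each level-0 token whose birth time $u$ satisfies $t\ge u+d(u)$. Here $d(u)$ is the largest power of two dividing $u$.
3. Give a token at level $\ell\ge1$, whose stage began in round $\sigma$, the *class* $(\ell,\lfloor\log_2(t-\sigma+1)\rfloor)$. In each class, delete all but the earliest-born token.

After round $t$:

4. A level-$\ell$ token that has counted $2^\ell$ wins *completes* its stage. It begins level $\ell+1$ in round $t+1$.

In any round there are at most $h$ tokens at each level. At level 0 this holds because there is at most one for each value of $d(u)$. Reaching level $\ell$ takes at least $2^\ell-1$ rounds, so at most $h$ levels occur.

**Prediction.** The layer mixes at most $M$ components: its base, the uniform distribution, and the experts of its tokens. After each round it forms the Bayesian posterior over these components. The next weight of each component is computed as follows.

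- Multiply its posterior weight by $1-2M\varepsilon$. A new token has posterior weight zero.
- Round up to a multiple of $\varepsilon$, and add $\varepsilon$.

These weights sum to at most one, and the remainder goes to the base. Before round 1, the posterior is a point mass on the base.

**Memory.** For $K\le n$, a token and its weight take $O(\lambda)$ bits. A layer therefore takes at most $C_1\lambda^3$ bits for an absolute constant $C_1$. We choose $K=\lfloor S/(C_1\lambda^3)\rfloor$. The algorithm's only inputs are $n$, $T$ and $S$.

## 5. Technique for Regret Bounds

Fix one layer and condition on the coins of all lower layers. Its base, and hence the set of wins, is then fixed.

Every layer gives each expert probability at least $\varepsilon/n$, so $x_t(i)\le\log(n/\varepsilon)$. Put

$$B=2\kappa+\log(n/\varepsilon)=O(\lambda).$$

For an interval $D$, let $N(i,D)$ be the maximum number of disjoint wins of expert $i$ inside $D$. Call a win *held* if a single token carries its expert throughout it. Let $W(D)$ be the maximum number of disjoint held wins inside $D$.

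The first lemma turns held wins into a reduction in loss. The second turns regret into wins.

**Lemma 1.** *For any disjoint intervals $D_1,\dots,D_\Phi$,*

$$L_T(\mathrm{layer})\le L_T(\mathrm{base})-\kappa\sum_{p}W(D_p)+\frac1K.$$

**Lemma 2.** *Let $\vec s$ have finite loss and $k$ switches. Let intervals $D_1,\dots,D_\Phi$ partition the rounds, and let $\mathcal P_p$ be the set of experts that $\vec s$ uses in $D_p$. Then*

$$B\sum_p\sum_{i\in\mathcal P_p}N(i,D_p)\ \ge\ L_T(\mathrm{base})-L_T(\vec s)-1-2\kappa(k+\Phi).$$

The third lemma is the main step. A good expert's token can be pushed out only by tokens that have earned wins of their own, and the layer profits from those wins as well.

**Lemma 3.** *Fix an interval $D$ and a set $\mathcal P$ of at most $m$ experts. If $N=\sum_{i\in\mathcal P}N(i,D)\ge384mh^3$, then*

$$\Pr\Big[W(D)\ge\frac{N}{768mh^3}\Big]\ \ge\ 1-\exp\Big(-\frac N{16nh}\Big).$$

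## 6. Upper Bound on Regret

**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $C_0\lambda^7\le S\le n$ and $r=\lfloor S/(C_0\lambda^7)\rfloor$. Then* `Learn-pool` *uses $S$ bits, and for every fixed loss sequence and every path $\vec s$,*

$$\mathbb E L_T^{top}-L_T(\vec s)\ \le\ C\,k(\vec s)\log(ST)+C\,F_r(\vec s)\,\frac nS\,\lambda^8. \tag{1}$$

*Its regret is also at most $T\log n+1$.*

The same algorithm competes with Bayesian learners tuned in hindsight.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\mathbb E L_T^{top}-L_T(\alpha^*)\ \le\ C\big(1+\alpha^*(T-1)\big)\frac nS\,\lambda^8 .$$

*Against a Bayesian learner with any transition matrix on any $m\le r$ of the experts, the expected regret is at most*

$$C\bar k\log(ST)+Cm\frac nS\lambda^8,$$

*where $\bar k$ is that learner's posterior mean number of switches.*

## 7. A Lower Bound on Regret

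Let $\mathcal R_S(k,m)$ be the minimax expected regret of $S$-bit learners on fixed loss sequences, against paths with at most $k$ switches and at most $m$ distinct experts.

**Theorem 2.** *Let $n\ge4$, $1\le S\le n$, $0\le k<T$ and $1\le m\le k+1$.*

1. *$\mathcal R_S(k,m)\ge c\min\{T,\ mn/S\}$. If $m\ge2$, then also $\mathcal R_S(k,m)\ge c(k+1)$.*
2. *If $m\ge50S$, then $\mathcal R_S(k,m)\ge c\min\{T,\ (k+1)n/S\}$.*
3. *Suppose $n/S\ge C\lambda$ and $(k+1)n/S\le T/2$. For every $S$-bit learner there is a sequence with $\alpha^*T\le C(k+1)\lambda$ on which its expected loss exceeds $L_T(\alpha^*)$ by at least $c(k+1)n/S$.*

*These bounds hold for binary labels. They hold even if the learner sees the experts' predictions first, may output any probability, and has free access to the time and to a random tape.*

Theorems 1 and 2 together give the tradeoff.

**Corollary 2.** *Under the assumptions of Theorem 1, $\mathcal R_S(0,1)=\tilde\Theta(\min\{T,n/S\})$. For $2\le m\le\min\{n,k+1\}$ and $k<T$,*

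$$\mathcal R_S(k,m)=\begin{cases}\tilde\Theta\big(\min\{T,\ k+mn/S\}\big)&\text{if } m\le S/(C_0\lambda^7),\\[2pt] \tilde\Theta\big(\min\{T,\ (k+1)n/S\}\big)&\text{if } m\ge50S.\end{cases}$$

If the recurring experts fit in memory, the price $n/S$ is paid once per expert. If they greatly exceed it, the price is paid at every switch.

## 8. Application to Other Losses

A loss $g$ is $\eta$-mixable [Vovk, 1998] if, for every distribution $p$ over experts, some prediction has loss at most $-\eta^{-1}\log\sum_ip(i)e^{-\eta g(i,t)}$ on every outcome.

**Corollary 3.** *Under the assumptions of Theorem 1, consider paths for which the right side of (1) is at most $\rho$.*

1. *For a nonnegative $\eta$-mixable loss, an $S$-bit learner has expected regret at most $\rho/\eta$ against each such path.*
2. *For losses in $[0,1]$, given $\rho$ and a number $G>0$, an $S$-bit learner that follows one sampled expert per round has expected regret $O(\sqrt{G\rho}+\rho)$ against each such path of loss at most $G$.*

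Taking a constant path and $G=T$ recovers the bound of [Peng and Rubinstein, 2023] for fixed sequences, up to logarithmic factors.

## 9. Summary and Future Work

Under log-loss and on fixed sequences, the price of small memory is $\tilde O(n/S)$ per cache miss, and this is optimal in the worst case. The learner needs no knowledge of the switching rate, the number of recurring experts, or the times at which they change.

Three questions remain open:

- the correct powers of $\lambda$;
- the transition in the range $S/(C_0\lambda^7)<m<50S$;
- the log-loss tradeoff against an adversary who reacts to the learner, which Theorem 1 does not cover.

## 10. Proof Details

### Proof of Lemma 1

Choose $W(D_p)$ disjoint held wins in each $D_p$. Consider the sequence of components that follows the holding token during each chosen win, and follows the base otherwise.

Track the posterior weight of the current component. In passing to the next round, it is multiplied by at least $1-2M\varepsilon$ if the sequence stays. It is multiplied by at least $\varepsilon$ if the sequence switches, because every weight is at least $\varepsilon$. The Bayesian update then multiplies it by

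$$\exp(\text{loss of the layer}-\text{loss of the component}).$$

The weight starts at one and ends at most one. So the layer's loss exceeds that of the sequence by at most $\log(1/\varepsilon)$ per switch, plus

$$-T\log(1-2M\varepsilon)\le1/K.$$

Each chosen win saves at least $2\kappa$ relative to the base. It needs at most two switches, which together cost $\kappa$. $\square$

### Proof of Lemma 2

The switches and the partition cut time into at most $k+\Phi$ pieces. Take a piece with expert $i$, and let $X$ be the sum of $x_t(i)$ over it.

Scan the piece from the left, closing a block whenever the block's sum reaches $2\kappa$. Each closed block is a win with sum at most $B$. What remains has sum less than $2\kappa$. So the piece contains at least $(X-2\kappa)/B$ disjoint wins of $i$.

Now add over the pieces. Rounding loses at most $1$ in total, so the values $X$ sum to at least $L_T(\mathrm{base})-L_T(\vec s)-1$. $\square$

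### Proof of Lemma 3

Let $w=2^{\ell^*}$ be the largest power of two not exceeding $N/(384mh^3)$. It suffices to show that

$$\Pr[W(D)<w]\le e^{-N/(16nh)}.$$

Write $N_i=N(i,D)$, and call $i\in\mathcal P$ *heavy* if $N_i\ge N/(2m)$. The heavy experts have $\sum N_i\ge N/2$, and each satisfies

$$N_i\ge192h^3w. \tag{2}$$

In particular $w\le T$ and $\ell^*\le h$.

**Step 1: if $W(D)<w$, few stages meet $D$.** A completed level-$\ell$ stage contains $2^\ell$ disjoint held wins. At most $h$ level-$\ell$ stages contain any one round. Since stages are intervals, they can be split into $h$ families of pairwise disjoint stages. So if $W(D)<w$, at most $hw2^{-\ell}$ completed level-$\ell$ stages lie inside $D$.

Let $1\le\ell\le\ell^*$. At most $h$ level-$\ell$ stages contain the first round of $D$. Every other level-$\ell$ stage meeting $D$ follows a level-$(\ell-1)$ stage completed in $D$. That earlier stage either contains the first round of $D$ or lies inside $D$. Hence, on the event $W(D)<w$,

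$$\#\{\text{level-}\ell\text{ stages meeting }D\}\le2h+2hw2^{-\ell}\le4hw2^{-\ell}. \tag{3}$$

**Step 2: candidate birth times.** Fix a heavy expert $i$ and disjoint wins $E_1,\dots,E_{N_i}$ of it in $D$, in time order. For each $q\ge1$ with $2hq+2w\le N_i$, let *cell* $q$ run from the start of $E_{2h(q-1)+1}$ to the end of $E_{2hq}$. By (2), there are at least $N_i/(4h)$ cells.

A cell is a disjoint union of at most $2h$ dyadic intervals $[u,u+2^j)$ with $2^j\mid u$. At most $2h-1$ of its $2h$ wins cross a boundary between these intervals, so one of the intervals contains a whole win. Choose one such interval, let $u$ be its left end, and call $(i,u)$ a *candidate*. Different cells give different values of $u$.

Suppose $e_u=i$. Since $d(u)\ge2^j$, this token completes level 0 before rule 2 can delete it, and no later than the end of $E_{2hq}$. If rule 3 were ignored, it would then pass through stages $I_1,\dots,I_{\ell^*}$ determined by $(i,u)$. The register counts disjoint wins optimally, so by induction

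$$I_\ell\subseteq\big[\text{start of }E_{2h(q-1)+1},\ \text{end of }E_{2hq+2^{\ell+1}-2}\big]\subseteq D.$$

If a round $t$ belongs to $I_\ell$, the number of wins $E_a$ starting at or before $t$ lies between $2h(q-1)+1$ and $2hq+2^{\ell+1}-2$. Thus, for fixed $i$ and $\ell$,

$$\text{each round lies in }I_\ell\text{ for at most }2+2^\ell/h\text{ candidates.} \tag{4}$$

**Step 3: obstruction.** Call $(i,u)$ *obstructed* if, for some $1\le\ell\le\ell^*$ and $t\in I_\ell$, a token born before $u$ is present in round $t$ in the class that the candidate's token would occupy.

No token is affected by a younger one. So whether $(i,u)$ is obstructed depends only on $e_1,\dots,e_{u-1}$, even though the definition refers to later rounds.

If $(i,u)$ is unobstructed and $e_u=i$, the token survives and completes level $\ell^*$ inside $D$. In that case $W(D)\ge w$.

**Step 4: counting obstructions.** Suppose a level-$\ell$ stage starting at $\sigma'$ obstructs a candidate whose stage $I_\ell$ starts at $\sigma$. For some $t\in I_\ell$ and some $j$, both $t-\sigma+1$ and $t-\sigma'+1$ lie in $[2^j,2^{j+1})$. Therefore

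$$|\sigma-\sigma'|<2^j\le|I_\ell|.$$

If $\sigma\le\sigma'$, then $\sigma'\in I_\ell$. Otherwise put $a=\sigma-\sigma'\ge1$. Then $I_\ell$ contains $\sigma'+[a,2a]$, and $[a,2a]$ contains a power of two.

In both cases $I_\ell$ contains one of the $h+1\le2h$ rounds

$$\sigma',\quad \sigma'+1,\quad \sigma'+2,\quad \sigma'+4,\quad\dots,\quad \sigma'+2^{h-1}.$$

By (3) and (4), on the event $W(D)<w$ the number of obstructed candidates of $i$ is at most

$$\sum_{\ell=1}^{\ell^*}4hw2^{-\ell}\cdot2h\cdot\Big(2+\frac{2^\ell}h\Big)\le24h^2w\le\frac{N_i}{8h}.$$

The last inequality is (2). On that event, then, the heavy experts have at least $N/(16h)$ unobstructed candidates in total.

**Step 5: sampling.** Let $U_u$ be the set of experts $i$ for which $(i,u)$ is an unobstructed candidate. It is determined by $e_1,\dots,e_{u-1}$. Since $(1-x)e^x\le1$,

$$Z_t=\prod_{u\le t}\mathbf 1\{e_u\notin U_u\}\,e^{|U_u|/n}$$

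is a nonnegative supermartingale with $Z_0=1$.

On the event $W(D)<w$, Step 3 shows that every indicator equals one, and Step 4 gives $Z_T\ge e^{N/(16nh)}$. Markov's inequality finishes the proof. $\square$

### Proof of Theorem 1

Assume that $\vec s$ has finite loss, and write $k=k(\vec s)$. Let $R_j$ be the regret of layer $j$ against $\vec s$. Then $R_0\le T\log n$, and Lemma 1 gives $R_K\le T\log n+1$.

**Phases.** We partition time into $\Phi$ intervals $D_p$, in each of which the path uses at most $m$ experts, so that

$$m\le2r,\qquad \Phi m\le4F_r(\vec s). \tag{5}$$

If the path uses at most $2r$ experts, take $\Phi=1$ and let $m$ be their number. Otherwise take $m=2r$ and cut greedily into maximal intervals, so that $\Phi\ge2$. Each interval but the last uses exactly $2r$ experts, and so forces at least $r$ loads. Thus $F_r(\vec s)\ge(\Phi-1)r\ge\Phi m/4$.

**Progress of one layer.** Put $\nu=16nh$. Define $\psi(x)=x^2/(x+\nu)$ for $x\ge0$, and $\psi(x)=0$ for $x<0$. This function is convex and nondecreasing.

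Condition on layers $0,\dots,j$. Let $N_p=\sum_{i\in\mathcal P_p}N(i,D_p)$, with wins measured against layer $j$. Since $1-e^{-x}\ge x/(1+x)$, Lemma 3 gives, for layer $j+1$,

$$\mathbb E\,W(D_p)\ge\frac{\psi(N_p-384mh^3)}{768mh^3}. \tag{6}$$

When $N_p<384mh^3$ the right side is zero, so (6) holds in all cases. Define

$$z_j=\frac{\mathbb ER_j-j/K-1-2\kappa(k+\Phi)}{B\Phi}-384mh^3,\qquad \theta=\frac{\kappa}{768Bmh^3}.$$

By Lemma 2, the expectation of $\Phi^{-1}\sum_pN_p-384mh^3$ is at least $z_j$. Combine Lemma 1 with (6), and apply Jensen's inequality over the phases and over the coins of the lower layers. This yields

$$z_{j+1}\le z_j-\theta\,\psi(z_j),\qquad z_0\le T. \tag{7}$$

**Solving the recursion.** Since $\kappa\ge h$ and $B,h=O(\lambda)$, we have $\theta\ge c/(m\lambda^3)$. Also $K\ge C_0r\lambda^4/(2C_1)$ and $m\le2r$. For large enough $C_0$ it follows that $K\theta\ge2\log T$.

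Suppose $z_K>1$. Then every $z_j$ exceeds $1$. The function $H(z)=\nu/z-\log z$ is convex, with $H'=-1/\psi$, so (7) gives $H(z_{j+1})\ge H(z_j)+\theta$. Hence

$$\frac\nu{z_K}\ge H(z_K)\ge K\theta-\log T\ge\frac{K\theta}2 .$$

In every case, then, $z_K\le1+2\nu/(K\theta)\le1+Cmn\lambda^7/S$. Substituting in the definition of $z_K$,

$$\mathbb ER_K\le2+2\kappa(k+\Phi)+B\Phi\Big(384mh^3+1+\frac{Cmn\lambda^7}S\Big).$$

Finally, use $\kappa=O(\log(ST))$, $B=O(\lambda)$, $n/S\ge1$ and (5). This gives (1). $\square$

### Proof of Corollary 1

Take a Bayesian learner with prior $P$ on paths and finite loss. Let $Q$ be its posterior after round $T$. Its loss is

$$-\log\sum_{\vec s}P(\vec s)e^{-L_T(\vec s)}=\mathbb E_QL_T(\vec s)+D(Q\|P)\ge\mathbb E_QL_T(\vec s).$$

The posterior does not depend on our coins, so we may average (1) over $Q$. If $P$ uses only $m\le r$ experts, then $F_r\le m$, which gives the second claim.

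For `Fixed-share`$(\alpha^*)$ we have $\mathbb E_Qk(\vec s)=\alpha^*(T-1)$. For $0<\alpha^*<1$ this is the condition $L_T'(\alpha^*)=0$, as observed by [Monteleoni and Jaakkola, 2003]. For $\alpha^*\in\{0,1\}$ it is immediate. The first claim follows from $F_r\le k+1$. $\square$

### Proof of Theorem 2

We draw the data at random and fix the learner's tape. A lower bound on the average then holds for some fixed sequence.

**One block.** Labels are $\pm1$. Expert $i$ predicts $\xi_t(i)\in\{\pm1\}$ with certainty, so its loss is $0$ or $\infty$. A *block* consists of $\tau=\lceil n/(800S)\rceil$ rounds and has a hidden expert $J$. In each round, $\xi_t$ is a fresh uniform vector and $y_t=\xi_t(J)$.

Fix the state at the start of the block. Let $P_j$ be the law given $J=j$. Let $P_0$ be the law under which $y_t$ is an independent fair sign, extending the learner's update arbitrarily where it is undefined. Under $P_0$ the signs $\chi_j=y_t\xi_t(j)$ are independent and fair. One round of $P_j$ has density $1+\chi_j$ with respect to $P_0$.

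Given the previous state, suppose that the next state $v$ has $P_0$-probability $\pi(v)$, and put $\beta_j=\mathbb E_0[\chi_j\mid v]$. Relative entropy to a product measure is superadditive, so Pinsker's inequality gives

$$\tfrac12\sum_j\beta_j^2\le\log\frac1{\pi(v)}.$$

There are at most $2^S$ states, so $\mathbb E_0\sum_j\beta_j^2\le2S$.

The likelihood ratio of the first $t$ states under $P_j$ and $P_0$ is the $P_0$-martingale $\Lambda_t=\prod_{u\le t}(1+\beta_{j,u})$. Let $\Lambda'_t$ be this martingale stopped when it first reaches $2$ or more. Then

$$\mathbb E_0(\Lambda_t'-1)^2\le4\sum_{u\le t}\mathbb E_0\beta_{j,u}^2,\qquad (1-\Lambda_t)_+\le|\Lambda_t'-1|.$$

The total variation distance between the two laws of the states equals $\mathbb E_0(1-\Lambda_t)_+$. By Cauchy–Schwarz, its average over $j$ is at most $2\sqrt{2tS/n}$. This is at most $1/10$ for $t\le\tau-1$.

Call a law of $(J,\text{state})$ *uninformed* if $J$ is uniform and independent of the state. Suppose the law at the start of the block is within total variation distance $1/10$ of an uninformed one. Then before each round of the block it is within $1/5$ of an uninformed one.

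Under an uninformed law, the expected probability that the learner gives to $y_t$ is at most

$$\frac12+\frac12\,\mathbb E\Big|\frac1n\sum_j\xi_t(j)\Big|\le\frac12+\frac1{2\sqrt n}\le\frac34.$$

Under the true law it is therefore at most $19/20$. By Jensen's inequality, every round of the block costs the learner at least $1/20$ in expectation. The hidden expert loses nothing.

In parts 1 and 2 we stop at round $T$ if necessary, and make every expert correct in any unused rounds.

**Part 1.** Run $m$ blocks with independent uniform hidden experts. Each block starts uninformed, which gives the first bound.

For the second bound, let two experts predict opposite labels for $k+1$ rounds, and draw the labels as fair coins. The learner loses at least $\log2$ per round in expectation. A path on these two experts loses nothing.

**Part 2.** Draw $J_1,\dots,J_m$ independently and uniformly. Run $k+1$ blocks, each using $J_a$ for a fresh uniform index $a\in\{1,\dots,m\}$. At the start of any block, independence gives

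$$\sum_{a=1}^m I(J_a;\text{state})\le S\log2.$$

By convexity and Pinsker's inequality, the law of $(J,\text{state})$ is within $\sqrt{S/(2m)}\le1/10$ of an uninformed law. The one-block bound thus applies to every block.

**Part 3.** Run $k+1$ blocks with independent uniform hidden experts. They occupy at most $T/2$ rounds. In the remaining rounds, let only the last hidden expert be correct.

The planted path gives $L_T(\alpha^*)\le L_T(1/T)\le(k+1)\lambda+1$. Every path of finite loss stays put on at least $T/2-1$ transitions, so $L_T(\alpha^*)\ge(T/2-1)\alpha^*$. Together these give $\alpha^*T\le C(k+1)\lambda$.

The learner's expected loss is at least $(k+1)\tau/20$. When $n/S\ge C\lambda$ with $C$ large, this is at least twice the bound on $L_T(\alpha^*)$. $\square$

### Proof of Corollary 3

Run `Learn-pool` on $L(i,t)=\eta\,g(i,t)$. Part 1 follows from the definition of mixability.

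For part 2, convexity gives $e^{-\eta g}\le1-(1-e^{-\eta})g$ for $g\in[0,1]$. Hence

$$(1-e^{-\eta})\sum_ip_t(i)g(i,t)\le L(p_t,t).$$

Since $\eta/(1-e^{-\eta})\le1+\eta$, the expected regret is at most $\eta G+(1+1/\eta)\rho$. Take $\eta=\min\{1,\sqrt{\rho/G}\}$. $\square$

## 11. Comparison of Upper Bounds

| Algorithm | Loss | Memory | Comparator | Regret |
|---|---|---|---|---|
| `Fixed-share` | log | $n$ weights | $k$ switches | $O((k+1)\lambda)$ |
| `Learn-`$\alpha$ | log | $O(n\sqrt T)$ weights | `Fixed-share`$(\alpha^*)$ | $\frac12\log T+O(1)$ |
| [Bousquet and Warmuth, 2002] | log | at least $n$ weights | $k$ switches, $m$ experts | $O(k\log T+m\log n)$ |
| [Peng and Rubinstein, 2023] | $[0,1]$ | $S$ | best expert | $\tilde O(\sqrt{nT/S})$ |
| `Learn-pool` | log | $S$ bits | best expert | $\tilde O(n/S)$ |
| `Learn-pool` | log | $S$ bits | $k$ switches, $m\le r$ experts | $\tilde O(k+mn/S)$ |
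| `Learn-pool` | log | $S$ bits | `Fixed-share`$(\alpha^*)$ | $\tilde O((1+\alpha^*T)\,n/S)$ |

The first three bounds are deterministic, and they are better when their weights fit in memory. The last four use randomization and require the sequence to be fixed in advance.
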